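# Which Quasi-Newton Updates Can Be Iterated in Exact Arithmetic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roundoff-error-free (REF) factorization updates keep all coefficients polynomially bounded in the input to one update. A quasi-Newton method computes each correction from the current matrix, so this guarantee may be lost upon iteration. This paper determines when it is lost, for all self-scaling Broyden updates in dimension $n\ge3$ whose two parameters are rational functions of $s^TBs$, $s^Ty$ and $y^TB^{-1}y$. On integer secant pairs of bounded length, the bit-length grows at most linearly for three types of rules: a family containing the BFGS, DFP, SR1 and Hoshino updates, a family of scaled DFP updates, and a family of scaled BFGS updates. For every other rule it grows exponentially, even in lowest terms. This holds with high probability on uniformly random pairs from a large box, as long as the number of updates is small compared with the side of the box. For the three types, an exact factorization is maintained in $O(n^2)$ integer operations per update without greatest common divisors, provided no pivot vanishes.

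## 1. Introduction

Quasi-Newton methods are a principal source of low-rank matrix modifications in nonlinear programming. They motivate the work of Escobedo (2022), who showed how to carry an exact LU or Cholesky factorization through a rank-one update in $O(n^2)$ integer operations. The integers involved are polynomially bounded in the entries of the matrix before and after the update.

An optimization run performs many updates, and each correction is a nonlinear function of the matrix that it corrects. Suppose that the steps and gradient differences have fixed length, as they do when the iterates are stored in finite precision, and that the Hessian approximation is kept exactly. If each update adds a bounded number of bits, exact computation remains viable. If each update multiplies the length by a constant greater than one, no algorithm can write down the matrix or its factors in polynomial time. The cost of one update does not reveal which case occurs.

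This paper settles the question for the self-scaling Broyden family with rational parameter functions. It makes three contributions:

1. A complete list, for $n\ge3$, of the rules whose bit-length grows polynomially.
2. Exponential lower bounds for all other rules. They hold on typical data of fixed length and account for every cancellation between numerators and denominators.
3. An integer-preserving factorization update for the listed rules.

The dividing line is delicate. For instance, BFGS has two standard self-scaling factors, and one gives linear growth while the other gives exponential growth.

Section 2 provides background and states the classification. Section 3 derives the algebraic and arithmetic tools, and Section 4 proves the lower bounds. Section 5 introduces the algorithm and gives a numerical example. Section 6 discusses limitations.

## 2. Background

### 2.1 Self-Scaling Quasi-Newton Updates

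Let $B\in\mathbb Q^{n\times n}$ be symmetric and nonsingular, let $H=B^{-1}$, and let $(s,y)$ be a secant pair. Set
$$a=s^TBs,\qquad b=s^Ty,\qquad c=y^THy,\qquad w=bBs-ay.$$
The self-scaling Broyden update (Oren and Luenberger 1974) is
$$\hat B=\theta\left(B-\frac{Bss^TB}{a}+\phi\,\frac{ww^T}{ab^2}\right)+\frac{yy^T}{b}.\tag{1}$$
A *rule* is a choice of $\theta,\phi\in\mathbb Q(a,b,c)$. Write
$$\phi=\frac{p}{p+qa},\qquad E=p+qa,\qquad E^*=qb^2+pc,$$
with coprime polynomials $p,q\in\mathbb Z[a,b,c]$.

**Assumption 1.** Throughout, $n\ge3$, and neither $\theta$ nor $E^*$ is identically zero. Secant pairs are integer vectors with entries in $[-M,M]$, where $M\ge3$.

The condition on $\theta$ and $E^*$ only excludes rules whose output is always singular. An update *succeeds* if $b$, $E$, $E^*$ and the numerator and denominator of $\theta$ are nonzero at the data. When $a=0$, formula (1) is read as (3) below. The matrices $B_1,B_2,\dots$ are obtained from $B_0$ by successive updates.

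The closest earlier results are the compact representations. Byrd et al. (1994) expressed the BFGS and SR1 matrices through the inverse of a matrix of inner products. By Cramer's rule and duality, this gives polynomial bit-length for BFGS, SR1 and DFP. DeGuchy et al. (2018) treated all updates with $\theta=1$. Their formula contains the numbers $-pb/(p+qb)$, which in general depend on earlier matrices and are computed recursively. It gives polynomial bit-length when $p/q$ depends only on $b$. Brust (2024) covers further rank-two formulas. These works do not give lower bounds on bit-length.

### 2.2 The REF Framework

Write $B[I;I']$ for the minor with ordered row set $I$ and column set $I'$, and let $[j]=(1,\dots,j)$. The REF factorization of an integer matrix (Escobedo and Moreno-Centeno 2015) is $LD^{-1}U$, where
$$l_{ij}=\rho_0B[[j-1],i;[j]],\qquad u_{ji}=\rho_0B[[j];[j-1],i]\qquad(i\ge j),$$
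$\rho_0=1$, $\rho_j=l_{jj}$, and $D=\operatorname{diag}(\rho_{j-1}\rho_j)$.

We also allow $B$ to be rational. A *scale* of $B$ is a nonzero integer $\rho_0$ whose product with every minor of $B$ is an integer. The same formulas then give integer factors with $B=LD^{-1}U$, provided the pivots $\rho_j$ are nonzero.

### 2.3 Bit-Length and Heights

If $B=A/d$ in lowest terms, with $A$ integral, let $\operatorname{size}(B)=\log\max(|d|,|A_{ij}|)$. Logarithms are binary.

Let $F$ be a nonzero array of polynomials over $\mathbb Q$. For a place $v$ of $\mathbb Q$ (a prime or $\infty$), let $\langle F\rangle_v$ be the logarithm of the largest $v$-adic absolute value of a coefficient. The *height* is
$$\operatorname{ht}(F)=\sum_v\langle F\rangle_v.$$
We use two standard facts (Bombieri and Gubler 2006, Chapter 1).

- The height is the logarithm of the largest absolute coefficient of the primitive integer multiple of $F$. Thus it is nonnegative, is invariant under scaling, and satisfies $\operatorname{size}(B)=\operatorname{ht}(1,B)$.
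- For a polynomial $f$, $\langle fF\rangle_v=\langle f\rangle_v+\langle F\rangle_v$ at every prime. At $\infty$ this holds up to a constant that depends on the degrees and the number of variables.

Degree and height growth are established tests of integrability for rational maps (Bellon and Viallet 1999, Halburd 2005). For random compositions, Kawaguchi (2007) treats morphisms and Hindes (2019) gives upper bounds for rational maps. The maps (1) have indeterminacy loci, so a lower bound must control the common factors that appear on evaluation.

### 2.4 The Classification

Call a rule *listed* if it has one of the following types, where $d_0,d_1\in\mathbb Q(b)$.

- **Type I:** $\theta$, $p$ and $q$ depend only on $b$.
- **Type II:** $\phi=1$ and $1/\theta=d_0+d_1a$.
- **Type III:** $\phi=0$ and $\theta=d_0+d_1c$.

**Theorem 1.** *Fix $n\ge3$, a rule, and a nonsingular symmetric rational matrix $B_0$. There is a constant $C$ such that, for all $k\ge1$, the following hold.*

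*(i) If the rule is listed, then $\operatorname{size}(B_k)\le Ck\log M$ whenever the updates succeed.*

*(ii) If the rule is not listed, let the pairs be independent and uniform on the integer points of $[-M,M]^{2n}$. With probability at least $1-Ck/M-o(1)$, the first $k$ updates succeed and*
$$\operatorname{size}(B_k)\ge C^{-1}\Big(1+\frac1{4n}\Big)^k\log M.$$
*The term $o(1)$ tends to zero as $M\to\infty$, uniformly in $k$. The same holds if each pair is conditioned on $s^Ty>0$.*

For fixed $n$, a product of triangular factors has size at most a constant multiple of theirs. Hence (ii) also applies to exact factorizations. The table gives examples.

| Rule | $\theta$ | $(p,q)$ | Growth |
|---|---|---|---|
| BFGS, DFP | $1$ | $(0,1)$, $(1,0)$ | at most linear |
| SR1, Hoshino (1972) | $1$ | $(-b,1)$, $(b,1)$ | at most linear |
| Scaled BFGS | $c/b$ | $(0,1)$ | at most linear |
| Scaled BFGS | $b/a$ | $(0,1)$ | exponential |
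| Scaled DFP | $b/a$ | $(1,0)$ | at most linear |
| Scaled DFP | $c/b$ | $(1,0)$ | exponential |
| Constant $\phi\ne0,1$ | $1$ | $\propto(\phi a,1-\phi)$ | exponential, base 2 |

## 3. Theoretical Insights

This section studies the update of a fixed matrix $B$ as a function of indeterminates $s,y$. It then shows that the height of this function survives evaluation at most integer points. In Sections 3 and 4, constants never depend on $B$ or $M$.

### 3.1 The Update as a Rational Function

Define
$$G=(bI-ys^T)B(bI-sy^T),\qquad T=aB-Bss^TB,\qquad X=pG+qb^2T.$$
Expansion gives $aG=b^2T+ww^T$, and therefore
$$X=EG-q\,ww^T,\qquad aX=b^2ET+p\,ww^T.\tag{2}$$
A star denotes the *dual* object, obtained by exchanging $(B,s,a)$ with $(H,y,c)$ and replacing $(p,q)$ by $(qb^2,p)$. This agrees with the definition of $E^*$. The next lemma restates the classical duality of the Broyden family.

**Lemma 1.** *If the update succeeds, then $\hat Bs=y$, $\det\hat B=\theta^{n-1}E^*\det B/(bE)$, and*
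$$\hat B=\frac{\theta X}{b^2E}+\frac{yy^T}{b},\qquad \hat B^{-1}=\frac{X^*}{\theta b^2E^*}+\frac{ss^T}{b}.\tag{3}$$

PROOF. The first formula in (3) follows from (1) and (2). All claims are invariant under a change of variables, so take $s=e_1$ and $y=be_1$. Write
$$B=\begin{pmatrix}a&g^T\\g&Z\end{pmatrix},\qquad H=\begin{pmatrix}c/b^2&g^{*T}\\g^*&Z^*\end{pmatrix}.$$
Then
$$\hat B=b\oplus\theta\,(Z-q\,gg^T/E).\tag{4}$$
For $q\neq0$, the matrix in parentheses is the Schur complement of the first entry of $B+(p/q)e_1e_1^T$. This gives the determinant. By the Sherman–Morrison formula, its inverse is $Z^*-pb^2g^*g^{*T}/E^*$, which is the trailing block of $X^*/(b^2E^*)$. The case $q=0$ follows by continuity. □

From now on, a polynomial in $a,b,c$ is also regarded as an element of $\mathbb Q[s,y]$, and its height is taken there.

**Lemma 2.** *Let $f_0,f_1,f_2\in\mathbb Q[a,b,c]$ have no common nonconstant factor. Then the greatest common divisor in $\mathbb Q[s,y]$ of the entries of $(f_0,f_1X,f_2X^*)$ is a power of $b$.*

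PROOF. Work over $\mathbb C$. Since $n\ge3$, the quadrics $s^TBs=a_0$ and $y^THy=c_0$ are irreducible, span $\mathbb C^n$, and are invariant under negation. Hence $b$ is nonconstant on their product, and every fiber of $(s,y)\mapsto(a,b,c)$ has dimension at most $2n-3$. Each of the sets
$$\{f_0=f_1=f_2=0\},\qquad\{p=q=0\},\qquad\{a=c=0\}$$
is the preimage of a set of dimension at most one, so it has codimension at least two.

Suppose that $X=0$ at a point where $b\ne0$ and $(a,c)\ne(0,0)$. If $a\ne0$, then $T$ has rank $n-1\ge2$. If $c\ne0$, then $G$ has rank $n-1$. In either case (2) forces $E=0$, and then $p\,ww^T=q\,ww^T=0$. Thus $p=q=0$ or $w=0$. In the latter case $y$ is a multiple of $Bs$, which confines the point to a set of dimension $n+1\le2n-2$.

The same argument applies to $X^*$. Outside $b=0$, the common zeros therefore have codimension at least two. Since $b$ is irreducible, the claim follows. □

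### 3.2 Heights before Evaluation

Set $\alpha_v=\langle B\rangle_v$ and $\alpha_v^*=\langle H\rangle_v$, and define
$$h=\operatorname{ht}(B),\qquad h^*=\operatorname{ht}(H),\qquad h^\circ=\operatorname{ht}(B,H)=\sum_v\max(\alpha_v,\alpha_v^*).$$
The adjugate formula gives
$$h^*\le(n-1)h+O(1),\qquad h\le(n-1)h^*+O(1),\qquad h^\circ\le(n+1)\operatorname{size}(B)+O(1).\tag{5}$$
Write $x_v\gtrsim x_v'$ if $x_v\ge x_v'-C_v$ for constants $C_v$ that vanish at all but finitely many places. For example, $BH=I$ gives $\alpha_v+\alpha_v^*\gtrsim0$.

**Lemma 3.** *The following statements and their duals hold.*

*(a) If $a^ib^lc^j$ occurs in a fixed $f\in\mathbb Q[a,b,c]$, then $\langle f\rangle_v\gtrsim i\alpha_v+j\alpha_v^*$. In particular, $f$ is nonzero in $\mathbb Q[s,y]$.*

*(b) If $p\ne0$, then $\langle X\rangle_v\gtrsim\langle p\rangle_v+\alpha_v$.*

*(c) $(n-2)\operatorname{ht}(T)\ge(n-3)h+h^*-O(1)$.*

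PROOF. Fix $v$. Divide $B$ and $H$ by entries $\kappa$ and $\kappa^*$ of largest absolute value, obtaining matrices $B'$ and $H'$ of norm one. Primes on other symbols refer to these matrices.

(a) Over any field $\mathbb F$ of characteristic other than two, and for any nonzero symmetric $B',H'$, the forms $a',b,c'$ are algebraically independent. Indeed, $a'$ is a nonconstant polynomial in $s$. Over $\mathbb F(s)$, the linear form $b$ and the quadratic form $c'$ in $y$ are dependent only if $c'$ is a multiple of $b^2$. That is impossible, because the coefficients of $c'$ lie in $\mathbb F$ and $s_1^2/s_2^2$ does not.

Scale the three-variable polynomial $f(\kappa a,b,\kappa^*c)$ to have norm one, and substitute $(a',b,c')$. At an odd prime, reduction modulo that prime shows that the result has norm one. At $v=2$ and $v=\infty$, its norm is a positive continuous function on a compact set of normalized triples over $\mathbb Q_v$, so it is bounded below. Undoing the scaling proves (a).

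(b) Consider an expression
$$f'T'+g'w'w'^T,$$
where $f',g'\in\mathbb F[s,y]$ are not both zero and $T'$ is any nonzero matrix over $\mathbb F[s]$. This expression is nonzero. Otherwise $g'\ne0$, and $w'$ would be proportional to a column of $T'$, which does not involve $y$. But $w'=(B'ss^T-a'I)y$, and the matrix in parentheses has rank at least $n-1\ge2$.

Now use the second identity in (2). Normalize $T$ to a matrix $T'$ of norm one, write $w=\kappa w'$, and normalize the resulting pair of coefficients jointly. Reduction and compactness, as in (a), give
$$\langle aX\rangle_v\gtrsim\langle p\rangle_v+2\alpha_v.$$
Since $\alpha_v\gtrsim\langle a\rangle_v$, part (b) follows.

(c) Choose a minor of $B$ of order $n-1$ with largest absolute value at $v$. Since $n\ge3$, its row and column sets share an index $k$. Write them as $\{k\}\cup I$ and $\{k\}\cup I'$. Sylvester's identity gives
$$T[I;I']=a^{n-3}\det\begin{pmatrix}a&(Bs)_{I'}^T\\(Bs)_I&B_{I,I'}\end{pmatrix}.$$
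The coefficient of $s_k^2$ in the last determinant is the chosen minor, up to sign. Hence
$$(n-2)\langle T\rangle_v\gtrsim(n-3)\alpha_v+\alpha_v^*+\langle\det B\rangle_v.$$
Sum over $v$ and use the product formula. □

### 3.3 Heights after Evaluation

**Lemma 4.** *Fix $m,d,r$ and $0<\varepsilon<1$. Let $F\ne0$ consist of $r$ polynomials in $\mathbb Q[x_1,\dots,x_m]$ of degree at most $d$ with no common nonconstant factor. Let $\xi_1,\dots,\xi_m$ be independent, each uniform on a set of at least $K$ integers in $[-M,M]$. With probability at least $1-C/K$, we have $F(\xi)\neq0$ and*
$$\operatorname{ht}(F(\xi))\ge(1-\varepsilon)\operatorname{ht}(F)-C\log M,$$
*where $C$ depends only on $m,d,r,\varepsilon$.*

PROOF. We substitute one variable at a time. It suffices to show that all but $O(1)$ integers $\xi\in[-M,M]$, substituted for $x_1$, preserve the absence of common factors and satisfy the height inequality. The lemma then follows on replacing $\varepsilon$ by $\varepsilon/m$.

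*Common factors.* Choose two coprime linear combinations of the entries of $F$. For each $j\ge2$, their ideal contains a nonzero polynomial $R_j$ of bounded degree that is free of $x_j$, namely a resultant or one of the two combinations. For all but $O(1)$ values of $\xi$, every $R_j$ stays nonzero. A common factor of $F(\xi,\cdot)$ then involves no variable.

*Height.* Make $F$ primitive and integral, and set $L=\operatorname{ht}(F)$. Let $f_0,f_1,\ldots\in\mathbb Z[x_1]$ be its nonzero coefficients with respect to $x_2,\dots,x_m$. They have no common root. With $g(\xi)=\gcd_i f_i(\xi)$,
$$\operatorname{ht}(F(\xi,\cdot))=\log\max_i|f_i(\xi)|-\log g(\xi).$$
By Lagrange interpolation, the first term is at least $L-O(\log M)$ for all but $d$ values of $\xi$.

For some integer $\tau=O(1)$, the polynomial $\sum_i\tau^if_i$ is coprime to $f_0$. Let $R$ be their resultant, or let $R=f_0$ if $f_0$ is constant. Then $R$ is a nonzero integer divisible by every $g(\xi)$, and $\log|R|\le2dL+O(1)$.

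Take any $t=\lceil2d^2/\varepsilon\rceil+d+1$ distinct integers $\zeta_1,\dots,\zeta_t$ in $[-M,M]$, and let $V$ be their Vandermonde determinant. Suppose that a prime power divides $g$ at $d+1$ of these points. By Cramer's rule it divides $V$ times every coefficient of $F$, so it divides $V$. At each prime, therefore, all but the $d$ largest valuations of the $g(\zeta_i)$ are at most that of $V$. Consequently
$$\prod_i g(\zeta_i)\ \text{ divides }\ R^dV^t.$$
Some $\zeta_i$ thus has $\log g(\zeta_i)\le\varepsilon L+O(\log M)$. Hence fewer than $t$ integers in $[-M,M]$ violate this bound. □

## 4. Exponential Growth of the Unlisted Rules

Write, in lowest terms over $\mathbb Q[a,b,c]$,
$$\frac{\theta}{b^2E}=\frac N\Delta,\qquad\frac1{\theta b^2E^*}=\frac{N^*}{\Delta^*},\qquad\Lambda=\operatorname{lcm}(\Delta,\Delta^*).$$
The counterparts of $h,h^*,h^\circ$ for the unevaluated update are
$$\tilde h=\operatorname{ht}(\Delta,NX),\qquad\tilde h^*=\operatorname{ht}(\Delta^*,N^*X^*),\qquad\tilde h^\circ=\operatorname{ht}\Big(\Lambda,\frac{\Lambda N}{\Delta}X,\frac{\Lambda N^*}{\Delta^*}X^*\Big).\tag{6}$$
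A *potential* $\Psi$ is one of the functions
$$h,\qquad h+h^*,\qquad h^\circ,\qquad\min\big(h^*,\tfrac45h,\tfrac{16}{25}h^\circ\big),$$
or one of their duals. Let $\tilde\Psi$ be the same function of the quantities (6). By (5),
$$h/C-C\le\Psi\le C\operatorname{size}(B)+C.\tag{7}$$

**Proposition 1.** *For every unlisted rule there is a potential with $\tilde\Psi\ge\lambda_0\Psi-O(1)$, where $\lambda_0=1+1/(4n-8)$. If $\theta=1$, one may take $\lambda_0=1+\max(d_a,d_c)$, where $d_a$ and $d_c$ are the largest degrees of $p,q$ in $a$ and in $c$.*

PROOF. Additive constants are omitted. Call a polynomial *trivial* if it lies in $\mathbb Q[b]$. By Lemma 3(a), a nontrivial polynomial has height at least $\min(h,h^*)$.

**Case 1: $pq\ne0$.** Lemma 3(b) and its dual give
$$\tilde h\ge\operatorname{ht}(Np)+h,\qquad\tilde h^*\ge\operatorname{ht}(N^*q)+h^*.$$
If any of $N,N^*,p,q$ is nontrivial, then (5) gives
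$$\tilde h+\tilde h^*\ge h+h^*+\min(h,h^*)\ge(1+1/n)(h+h^*).\tag{8}$$

Suppose that all four are trivial. In $\mathbb Q(b)[a,c]$, the polynomials $E$ and $E^*$ are then nonassociate primes, and $\Delta\Delta^*=b^4NN^*EE^*$. Up to units, there are four possibilities.

- If $\Delta=E$, then $\theta\in\mathbb Q(b)$ and the rule has Type I.
- If $\Delta=EE^*$, then $\tilde h\ge\operatorname{ht}(\Delta)\ge h+h^*$, so (8) holds.
- If $\Delta=1$, then $\Delta^*=EE^*$ and (8) holds by duality.
- If $\Delta=E^*$, then $\Lambda/\Delta=E$ and $\Lambda/\Delta^*=E^*$. Lemma 3(a,b) gives $\tilde h^\circ\ge\sum_v\max(2\alpha_v,2\alpha_v^*)=2h^\circ$.

**Case 2: $q=0$.** We may take $p=1$. Then
$$X=G,\qquad X^*=b^2T^*,\qquad\theta=\frac{b^2N}{\Delta},\qquad\frac{N^*}{\Delta^*}=\frac{\Delta}{b^4Nc}.$$
We have $\tilde h\ge\operatorname{ht}(N)+h$ and $\tilde h\ge\operatorname{ht}(\Delta)$. Suppose that $N$ is nontrivial, or that $\Delta$ contains a monomial $a^ib^lc^j$ with $i\ge1$ and $i+j\ge2$. Then
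$$\tilde h\ge h+\min(h,h^*)\ge(1+1/n)h.$$

Suppose that neither holds. If $\Delta$ is free of $c$, the rule has Type II. Otherwise $\Delta$ contains a monomial $b^lc^j$ with $j\ge1$. Put $\eta=1/(n-2)$. We claim that
$$\tilde h\ge h^\circ,\qquad\tilde h^*\ge(1-\eta)h^*+\eta h,\qquad\tilde h^\circ\ge(2-\eta)h^*+\eta h.\tag{9}$$
For the first inequality, Lemma 3(a,b) gives
$$\langle\Delta,NX\rangle_v\gtrsim\max(j\alpha_v^*,\alpha_v)\gtrsim\max(\alpha_v^*,\alpha_v).$$
The last step uses $\alpha_v+\alpha_v^*\gtrsim0$ when $\alpha_v^*<0$. The second inequality follows from $\tilde h^*\ge\operatorname{ht}(T^*)$ and the dual of Lemma 3(c). For the third, the polynomial $\Lambda N^*/\Delta^*=\Lambda\Delta/(b^4Nc)$ has positive degree in $c$. Hence $\tilde h^\circ\ge h^*+\operatorname{ht}(T^*)$.

Take $\Psi=\min(h^*,\frac45h,\frac{16}{25}h^\circ)$. Then (9) yields
$$\tilde h^*\ge(1+\eta/4)\Psi,\qquad\tfrac45\tilde h\ge\tfrac54\Psi,\qquad\tfrac{16}{25}\tilde h^\circ\ge\tfrac{32}{25}\Psi.$$
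Thus $\tilde\Psi\ge(1+\eta/4)\Psi$.

**Case 3: $p=0$.** This is dual to Case 2, and its exception is Type III.

Every factor obtained is at least $1+1/(4n-8)$, which proves the first claim.

Finally, let $\theta=1$. An unlisted rule then has $pq\ne0$, and $\Delta=b^2E$. Case 1 gives $\tilde h\ge(1+\deg_ap)h$. If $\deg_aq>\deg_ap$, then $\tilde h\ge\operatorname{ht}(E)\ge(1+\deg_aq)h$. So $\tilde h\ge(1+d_a)h$, and dually $\tilde h^*\ge(1+d_c)h^*$. □

The next theorem allows the pairs to be chosen adaptively, for example by an optimization method, as long as their last digits are random.

**Theorem 2.** *Fix $n\geq3$, an unlisted rule and $1<\lambda<\lambda_0$. There is a constant $C$ with the following property. Suppose that, conditionally on the past, the coordinates of each pair are independent and each is uniform on a set of at least $K$ integers in $[-M,M]$. These sets may depend on the past. If $\operatorname{ht}(B_0)\ge C\log M$, then with probability at least $1-Ck/K$ the first $k$ updates succeed and*
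$$\operatorname{size}(B_k)\ge C^{-1}\lambda^k\operatorname{ht}(B_0).$$

PROOF. Consider one update of a matrix $B$. By Lemma 3(a) and the Schwartz–Zippel lemma, it fails with probability $O(1/K)$.

By Lemma 2, each array in (6) has no common factor once a bounded power of $b$ is removed. This removal changes its height by $O(1)$. Apply Lemma 4 to all three arrays. By (3), their values are proportional to
$$(1,\ \hat B-yy^T/b),\qquad(1,\ \hat H-ss^T/b),\qquad(1,\ \hat B-yy^T/b,\ \hat H-ss^T/b),$$
where $\hat H=\hat B^{-1}$. Deleting the terms $yy^T/b$ and $ss^T/b$ changes these heights by $O(\log M)$.

So does deleting the entry 1. Indeed, $\hat Bs=y$ implies $\langle\hat B\rangle_v\ge\langle y\rangle_v$ at every prime and $\langle\hat B\rangle_\infty\ge-\log(nM)$. Hence
$$\sum_v\max(0,-\langle\hat B\rangle_v)\le2\log(nM),\tag{10}$$
and likewise for $\hat H$.

Potentials are monotone and homogeneous in $(h,h^*,h^\circ)$. Choose $\varepsilon$ with $(1-\varepsilon)\lambda_0\ge\lambda$. Proposition 1 now gives
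$$\Psi(\hat B)\ge\lambda\Psi(B)-C'\log M\tag{11}$$
with probability $1-O(1/K)$.

On this event, the quantity $\Psi-C'\log M/(\lambda-1)$ is multiplied by at least $\lambda$. For large $C$, it starts above $\Psi(B_0)/2$ by (7). A union bound and (7) finish the proof. □

It remains to show that a fixed initial matrix, such as the identity, reaches the threshold of Theorem 2.

PROOF OF THEOREM 1(ii). We prove the bound with any base $1<\lambda<\lambda_0$. Regard $B_k$ as a rational function of the $m=2nk$ data coordinates. Write it as $A/d$, where $F=(d,A)$ is a primitive array of integer polynomials with no common factor. Let $D_k$ be the degree of $F$. Wherever the updates succeed, $B_k$ is regular, so $d\ne0$ and $\operatorname{size}(B_k)$ is the height of the value of $F$.

*Step 1: $D_k\ge\lambda^{k-1}/C$.* Choose an integer pair $(s,y)$ with $y_2\ne0$ whose update of $B_0$ succeeds. Replace $y$ by $y+xe_1$, where $x$ is a large integer. The update still succeeds, and the secant equation gives $\operatorname{ht}(B_1)\ge\log x-O(1)$.

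Apply Theorem 2 to $B_1$, using a box that is large in terms of $k$ but independent of $x$. This gives data for which
$$C^{-1}\lambda^{k-1}(\log x-O(1))\le\operatorname{size}(B_k)\le D_k\log x+O_k(1).$$
Let $x\to\infty$.

*Step 2: for fixed $k$, $\operatorname{size}(B_k)\ge\frac12D_k\log M$ with probability $1-o(1)$.* Let $K=\lfloor\log M\rfloor$. Up to $o(1)$ in total variation, the data have the form $z+\xi$, with $z$ uniform on the original box and $\xi$ independent and uniform on $\{1,\dots,K\}^m$.

The array $F(z)/M^{D_k}$ converges in distribution to the top-degree part of $F$ at a uniform point of $[-1,1]^m$. That limit is almost surely nonzero. So, with probability $1-o(1)$,
$$\langle F(z)\rangle_\infty\ge\tfrac34D_k\log M.$$
The translate $F(z+\cdot)$ is primitive, has no common factor, and has constant term $F(z)$. Its height is therefore at least $\frac34D_k\log M$. Lemma 4, with $\varepsilon=1/4$ and $K$ in place of $M$, shows that
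$$\operatorname{ht}(F(z+\xi))\ge\tfrac9{16}D_k\log M-O_k(\log K)$$
with probability $1-O_k(1/K)$. The updates succeed with probability $1-O(k/M)$, so Step 2 follows.

*Step 3.* By Steps 1 and 2 and (10), there is a fixed $k_0$ such that $\operatorname{ht}(B_{k_0})$ exceeds the threshold of Theorem 2 with probability $1-o(1)$. Steps 1 and 2 cover $k\le k_0$. Theorem 2, started at $B_{k_0}$, covers $k>k_0$.

Finally, $b>0$ has probability at least $1/3$. Conditioning on it multiplies the failure probability in (11) by at most 3, and that of the first $k_0$ steps by at most $3^{k_0}$. □

## 5. REF Quasi-Newton Update Algorithm

### 5.1 Standard Version

An *elementary update* has the form
$$\hat B=B+\gamma\,\frac{(r-Bt)(r'-B^Tt')^T}{\delta-\gamma\,t'^TBt},\tag{12}$$
with integer vectors $r,t,r',t'$, integers $\gamma,\delta$, and a nonzero denominator. Here $B$ need not be symmetric. The rank-one update of Escobedo (2022) is the case $t=t'=0$, $\delta=1$. The SR1 and two-sided rank-one formulas that motivate that work also have the form (12).

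Algorithm 1 is a fraction-free form of the recurrence of Bennett (1965); see Chen et al. (2021) for related integer-preserving updates. What matters here is that it absorbs the matrix-dependent denominator of (12) into the scale.

**Algorithm 1 (REF elementary update).** *Input:* a scale $\rho_0$ of $B$, the matrix $A=\rho_0B$, and the factors $L,U$.

1. Set $x=\rho_0r-At$, $\ z=-\gamma(\rho_0r'-A^Tt')$, and $\hat\rho_0=\delta\rho_0-\gamma t'^TAt$.
2. Set $\hat A=(\hat\rho_0A-xz^T)/\rho_0$.
3. For $j=1,\dots,n$:
   - For $i\ge j$, set $\hat l_{ij}=(\hat\rho_{j-1}l_{ij}-x_iz_j)/\rho_{j-1}$ and $\hat u_{ji}=(\hat\rho_{j-1}u_{ji}-x_jz_i)/\rho_{j-1}$.
   - Set $\hat\rho_j=\hat l_{jj}$.
   - For $i>j$, replace $x_i$ by $(\rho_jx_i-l_{ij}x_j)/\rho_{j-1}$ and $z_i$ by $(\rho_jz_i-u_{ji}z_j)/\rho_{j-1}$.

Let $\mu$ be the largest absolute value of $\rho_0$ times a minor of $B$, including the empty minor 1. Then $\operatorname{size}(B)\le\log\mu$.

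**Lemma 5.** *The integer $\hat\rho_0$ is a scale of $\hat B$. If the four vectors have entries in $[-M,M]$, then*
$$\hat\mu\le(|\delta|+4|\gamma|n^2M^2)\,\mu.$$
*If the old pivots are nonzero, Algorithm 1 computes $\hat\rho_0\hat B$, $\hat L$ and $\hat U$ in $O(n^2)$ operations, and every division is exact.*

PROOF. With $x,z$ as in line 1, let
$$W=\begin{pmatrix}\hat\rho_0/\rho_0&z^T/\rho_0\\x/\rho_0&B\end{pmatrix},$$
and index its first row and column by 0. The matrix $\hat B$ is the Schur complement of the corner entry. Hence
$$\hat\rho_0\hat B[I;I']=\rho_0W[0,I;0,I'].$$
Put $Q=\operatorname{adj}(B_{I,I'})$. Expanding the border gives
$$\begin{aligned}W[0,I;0,I']=\delta B[I;I']+\gamma\Big(&r_{I'}'^{\,T}Qr_I-r_{I'}'^{\,T}QB_{I,:}t-t'^TB_{:,I'}Qr_I\\&-t'^T\big(B[I;I']B-B_{:,I'}QB_{I,:}\big)t\Big).\end{aligned}$$
Each of the four matrices between the vectors has entries that are zero or signed minors of $B$. This proves integrality and the bound on $\hat\mu$.

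Let $S=[j-1]$. By induction, at the start of round $j$,
$$x_i=\rho_0W[S,i;S,0],\qquad z_i=\rho_0W[S,0;S,i],\qquad\hat\rho_{j-1}=\rho_0W[S,0;S,0],$$
because each assignment in line 3 is Sylvester's identity with pivot block $S$. The first two quantities are integers by linearity in the border. All quotients are therefore integers, and the operation count is immediate. □

The algorithm divides only by old pivots. A zero in a substitution vector, which requires a separate adjustment in Escobedo (2022), needs no special treatment.

### 5.2 The Listed Rules

Describe a Type I step by integers $p,q,\theta_0,\theta_1$, where $\theta=\theta_1/\theta_0$. Describe a Type II step by $1/\theta=(d_0+d_1a)/d_2$ and a Type III step by $\theta=(d_0+d_1c)/d_2$, now with integers $d_i$.

**Theorem 3.** *Consider successful updates of one type, whose integer parameters may change from step to step. Let $\beta$ bound $\log n$, the lengths of the data and parameters, and the size of $B_0$ (of $B_0^{-1}$ for Type III). Then $\operatorname{size}(B_k)=O(n(k+1)\beta)$.*

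*If no pivot vanishes in the construction below, an exact factorization of $B_k$ (of $B_k^{-1}$ for Type III) can be maintained in $O(n^2)$ integer operations per update, without greatest common divisors. All integers have $O(n(k+1)\beta)$ bits. For Type I with $\theta=1$, they have $O((n+k)\beta)$ bits. No pivot vanishes if $B_0$ is positive definite and every step has $b>0$, $\theta>0$ and $0\le\phi\le1$.*

PROOF. *Type I.* If $B_0=A/d$, start with the scale $d^n$. Hadamard's inequality gives $\log\mu=O(n\beta)$.

First let $\theta=1$. The update consists of two elementary updates:
$$B'=\begin{cases}B+\dfrac{p+qb}{qb^2}\,yy^T&\text{if }q\ne0,\\[2ex]B-\dfrac{Bss^TB}{a+b}&\text{if }q=0,\end{cases}\qquad\hat B=B'+\frac{(y-B's)(y-B's)^T}{b-s^TB's}.\tag{13}$$
Block multiplication in the coordinates of Lemma 1 shows that (13) equals (4). The last denominator is $-E/q$ in the first case and $b^2/(a+b)$ in the second.

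By Lemma 5, the new scaled minors are integer linear combinations of the old ones, and $\log\mu$ increases by $O(\beta)$. When $q=0$, these relations are polynomial identities in $B$, with $\hat\rho_0=-b^2\rho_0$. The size bound therefore also holds when $a+b=0$.

For general $\theta$, apply (13) to $\theta B$ with parameters $(\theta_1p,\theta_0q)$. The matrix $\theta B$ has scale $\theta_0^n\rho_0$, and its scaled minors of order $j$ are those of $B$ times $\theta_1^j\theta_0^{n-j}$. This costs $O(n^2)$ operations and adds $O(n\beta)$ bits.

*Type II.* Store $B=A/d$ and the REF factors of the integer matrix $A$ at scale 1. Set
$$A'=d_2A,\qquad d'=d_0d+d_1s^TAs,\qquad e=(s^TA's+bd')y-2bA's.$$
Then $\theta B=A'/d'$. Formula (3) gives $\hat B=\hat A/\hat d$, where
$$\hat d=4b^2d',\qquad\hat A=4b^2A'+(y+e)(y+e)^T-(y-e)(y-e)^T.$$
Since the last two terms together equal $2(ye^T+ey^T)$, the pair $(\hat A,\hat d)$ is linear in $(A,d)$, with coefficients of $O(\beta)$ bits. Each step therefore adds $O(\beta)$ bits.

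The factors are updated by one scaling and two calls to Algorithm 1, all at scale 1. Hadamard's inequality bounds the integers involved by $O(n(k+1)\beta)$ bits.

*Type III.* By Lemma 1, the inverse undergoes a Type II update with $s$ and $y$ exchanged. Inversion multiplies the size by at most $n$, up to an additive $O(n\log n)$.

Under the stated positivity conditions, (4) shows that every $B_k$ is positive definite. So are the intermediate matrices $B'$ and $4b^2A'+(y+e)(y+e)^T$, on taking $d,d_2>0$. Their pivots are nonzero. □

For a fixed listed rule, the parameters have $O(\log M)$ bits. Theorem 3 thus proves Theorem 1(i).

It also shows how to repair an unlisted rule. Rounding $\theta$ and the ratio $p/q$ to short rationals at each step gives Type I updates, so the growth becomes linear and the secant equation remains exact. Rounding $\phi$ does not suffice, by the next result.

**Corollary 1.** *In the setting of Theorem 1(ii), let $\theta=1$. For every $1<\lambda<1+\max(d_a,d_c)$ there is a constant $C$ such that, with the probability stated there,*
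$$C^{-1}\lambda^k\log M\le\operatorname{size}(B_k)\le C(1+d_a+d_c)^k\log M.$$
*In particular, the exponential rate is exactly 2 for every constant rational $\phi\notin\{0,1\}$.*

PROOF. The lower bound was proved in Section 4. For the upper bound, both
$$a=\frac{s^T(\rho_0B)s}{\rho_0}\qquad\text{and}\qquad c=\frac{y^T(\rho_0\operatorname{adj}B)y}{\rho_0\det B}$$
are ratios of integers bounded by $n^2M^2\mu$. Hence $(p:q)$ is represented by integers of $(d_a+d_c)\log\mu+O(\log M)$ bits. Lemma 5 and (13) give
$$\log\hat\mu\le(1+d_a+d_c)\log\mu+O(\log M),$$
and iteration proves the claim. □

### 5.3 Numerical Example

Take $B_0=\operatorname{diag}(1,2,1)$ and $\theta=1$. Let $y=s$ alternate between $(1,1,0)$ and $(1,0,0)$, as for the objective $\frac12\|x\|^2$.

Each $B_k$ has eigenvalues $1,1,x_k$. The next step makes a $45^\circ$ angle with the eigenvector of $x_k$, so $a/b=(1+x_k)/2$ and $c/b=(1+1/x_k)/2$. The determinant formula of Lemma 1 gives the following values.

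| Rule | $x_{k+1}$ in terms of $x=x_k$ | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| BFGS | $2x/(1+x)$ | $4/3$ | $8/7$ | $16/15$ |
| DFP | $(1+x)/2$ | $3/2$ | $5/4$ | $9/8$ |
| Hoshino | $(1+3x)/(3+x)$ | $7/5$ | $13/11$ | $25/23$ |
| $\phi=1/2$ | $x/(1+x)+(1+x)/4$ | $17/12$ | $1657/1392$ | $18522577/16976832$ |

All four sequences converge to 1. In the last row, a reduced fraction $u/v$ with $u$ odd and $v$ even becomes
$$\frac{4uv+(u+v)^2}{4v(u+v)},$$
which is again reduced and of the same kind. The denominator is therefore more than squared at every step, although the matrices remain well conditioned.

## 6. Conclusion and Future Work

For $n\ge3$, exactly three types of rational self-scaling Broyden rules have polynomial bit-length under iteration on bounded integer data. For these rules, the REF guarantee extends from one update to an entire run, subject to the usual condition on pivots. For all others, the matrices themselves become exponentially long on typical data.

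The results have several limitations. The constants in the lower bounds depend on $n$ and on the rule, and the base $1+1/(4n)$ is not claimed to be sharp. Specially structured data may behave better than random data. Rules involving square roots are not covered, and no running times were measured.

The restriction $n\ge3$ is necessary. When $n=2$, the unlisted rule $\theta=1$, $\phi=b(a-b)/(ac-b^2)$ preserves the determinant. Its output is then determined by $\det B_0$ and the last secant pair, so its size stays bounded.

Two questions remain open. One is the exact growth rate of each scaled rule. The other is whether an unlisted rule admits an implicit representation that supports exact sign tests in polynomial time.
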